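\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\newcommand{\SW}[2]{\mathrm{SW}^{#1}(#2)}
\newcommand{\LIS}{\mathrm{LIS}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Order and convexity in weak Schur sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weak Schur sampling measures $n$ copies of a quantum state with spectrum $\alpha$ and returns a Young diagram, distributed as the RSK shape of an $\alpha$-random word. O'Donnell and Wright showed that if $\beta$ majorizes $\alpha$, the two diagrams can be coupled so that the one for $\beta$ dominates the one for $\alpha$. We ask whether this can be done \emph{online}, one box at a time, and show that it can. A single sequence of uniform random numbers grows the diagrams of all spectra at once and keeps them in order. The proof compares random skew Young tableaux with different boundaries by resampling them together.

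A Gaussian version of the argument gives a convexity theorem for $\det(e^{x_ia_j})$, from which we obtain two characterizations. First, for sorted spectra with positive entries, the likelihood ratio $s_\lambda(\beta)/s_\lambda(\alpha)$ is increasing in dominance order for every $n$ if and only if $\beta_i/\alpha_i$ is decreasing in $i$. The case of uniform $\alpha$ is Sra's inequality for normalized Schur polynomials. Second, $s_\kappa/s_\lambda$ is log-convex in the logarithms of its variables if and only if $\kappa-\lambda$ is decreasing. It follows that inserting columns into the observed diagram never makes the post-measurement states of two full-rank inputs less distinguishable, whether in fidelity, relative entropy, or R\'enyi divergence. In general, no quantum channel accounts for this.
\end{abstract}

\section{Introduction}

Weak Schur sampling is the measurement of $\rho^{\otimes n}$ according to the isotypic components of the symmetric group. It is the standard tool for learning the spectrum $\alpha=(\alpha_1,\dots,\alpha_d)$ of a mixed state $\rho$~\cite{ARS88,KW01}, and it is the first step of Keyl's tomography algorithm~\cite{Key06}. Its outcome is a partition of $n$ with the \emph{Schur--Weyl distribution} $\SW{n}{\alpha}$. This is also the law of the Robinson--Schensted--Knuth (RSK) shape of a word with $n$ independent letters drawn from~$\alpha$.

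In their work on tomography, O'Donnell and Wright~\cite[Theorem~1.11]{OW16} proved that this distribution respects majorization: if $\alpha\prec\beta$, then $\bs\lambda\sim\SW{n}{\alpha}$ and $\bs\mu\sim\SW{n}{\beta}$ can be coupled so that $\bs\lambda\unlhd\bs\mu$ in dominance order. This lets one replace a spectrum by a more convenient one, and it underlies the dimension-free eigenvalue bounds of~\cite{OW16,OW17}.

Copies of a state usually arrive one at a time. The measurements on the first $1,2,3,\dots$ copies commute, and their outcomes form a Markov chain, the \emph{Schur--Weyl growth process}. When the current diagram is $\lambda$, the next box lands in the top $k$ rows with probability
\[
  F_k(\lambda,\alpha)=\sum_{i=1}^k\frac{s_{\lambda+e_i}(\alpha)}{s_\lambda(\alpha)},
\]
where $s_\lambda$ is the Schur polynomial. So it is natural to ask:
\begin{quote}
\emph{Does the comparison between two spectra survive conditioning on what has been observed? In particular, can the coupling be built online, one box at a time?}
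\end{quote}
The construction in~\cite{OW16} couples whole words, and it has to look ahead; see Proposition~\ref{prop:nogo}. We show that an online coupling nevertheless exists, and that the simplest candidate works. Given numbers $u_1,u_2,\ldots\in(0,1]$ and a distribution $\alpha$, put $\lambda^{(0)}_\alpha=\emptyset$ and
\begin{equation}\label{eq:rule}
  \lambda_\alpha^{(t)}=\lambda_\alpha^{(t-1)}+e_r,\qquad r=\min\{k: u_t\le F_k(\lambda_\alpha^{(t-1)},\alpha)\}.
\end{equation}
If the $u_t$ are independent and uniform, this is the growth process for $\alpha$.

\begin{theorem}\label{thm:online}
For every sequence $(u_t)$, all probability distributions $\alpha\prec\beta$ on $[d]$, and all $t$, we have $\lambda_\alpha^{(t)}\unlhd\lambda_\beta^{(t)}$. The same holds if the two processes start from diagrams $\lambda\unlhd\mu$ with $s_\lambda(\alpha),s_\mu(\beta)>0$.
\end{theorem}

Thus one coupling serves all spectra and all $n$ simultaneously, and it can be restarted from any ordered pair of diagrams. It rests on the following inequality, in which $\lambda_{\le k}=\lambda_1+\dots+\lambda_k$.

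\begin{theorem}\label{thm:step}
Let $\alpha\prec\beta$ be probability distributions on $[d]$, and let $\lambda\unlhd\mu$ satisfy $s_\lambda(\alpha),s_\mu(\beta)>0$. If $\lambda_{\le k}=\mu_{\le k}$, then $F_k(\lambda,\alpha)\le F_k(\mu,\beta)$. In particular, $F_k(\lambda,\cdot)$ is Schur-convex for every $\lambda$ and~$k$.
\end{theorem}

It was known that $F_k(\lambda,\alpha)\ge\alpha_{\le k}$ for sorted $\alpha$~\cite[Proposition~2.1]{OW16}. Schur-convexity was known when $\lambda$ is a single column, where it follows from the Marcus--Lopes inequality~\cite{ML57}, and when $\lambda$ is a single row~\cite{Gua06}. One consequence of Theorem~\ref{thm:step} is that, whichever diagram was observed, Keyl's estimate of the principal subspace captures more of a purer state in expectation (Corollary~\ref{cor:keyl}).

Throughout the paper, ``increasing'' and ``decreasing'' are meant in the weak sense.

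\subsection{Likelihood ratios}

For sorted distributions on $[d]$, majorization is the usual stochastic order, and the theorem of O'Donnell and Wright says that Schur sampling preserves it. For inference from an observed diagram one wants the stronger \emph{likelihood ratio} order. The likelihood ratio of $\SW{n}{\beta}$ to $\SW{n}{\alpha}$ at $\lambda$ is
\[
  L(\lambda)=s_\lambda(\beta)/s_\lambda(\alpha),
\]
and we determine exactly when it is monotone.

\begin{theorem}\label{thm:mlr}
Let $\alpha,\beta\in\R^d$ be sorted with positive entries. The following are equivalent:
\begin{enumerate}
\item[(a)] $\beta_1/\alpha_1\ge\beta_2/\alpha_2\ge\dots\ge\beta_d/\alpha_d$;
\item[(b)] $L(\lambda)\le L(\mu)$ for all partitions $\lambda\unlhd\mu$ with at most $d$ rows.
\end{enumerate}
When they hold, $L$ is also log-convex: $L(\lambda)\le L(\mu)^\theta L(\mu')^{1-\theta}$ for partitions with at most $d$ rows satisfying $\lambda=\theta\mu+(1-\theta)\mu'$, $0\le\theta\le1$.
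\end{theorem}

For $\alpha=(1,\dots,1)$, condition~(a) is automatic. Statement~(b) is then the inequality conjectured by Cuttler, Greene, and Skandera~\cite{CGS11} and proved by Sra~\cite{Sra16}, which is an ingredient of the tomography bound in~\cite{OW16}. It has been extended, together with log-convexity in $\lambda$, to other families of functions by McSwiggen and Novak~\cite{MN22} and McSwiggen and Sahi~\cite{MS26}. In those results the denominator is a fixed normalization; here it is evaluated at an arbitrary positive point. Condition~(a) holds, for example, for the Gibbs spectra of any Hamiltonian at two positive temperatures, with $\beta$ the colder one.

Theorems~\ref{thm:online} and~\ref{thm:mlr} together solve a composite testing problem exactly, for every $n$.

\begin{corollary}\label{cor:test}
Let $\alpha\ne\beta$ be sorted probability distributions with positive entries satisfying~(a). Given $\rho^{\otimes n}$, consider testing $\spec\rho\prec\alpha$ against $\spec\rho\succ\beta$. Among all measurements with worst-case type~I error at most $\eps$, the worst-case type~II error is minimized by weak Schur sampling followed by a randomized threshold test on $L$.
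\end{corollary}

\subsection{The post-measurement state}

After the outcome $\lambda$, the remaining information about $\rho$ lies in the state
\[
  \rho_\lambda=\pi_\lambda(\rho)/s_\lambda(\alpha),
\]
where $\pi_\lambda$ is the irreducible representation of $\mathrm{GL}_d$ with highest weight $\lambda$. When does one diagram leave more information than another? The answer comes from a second inequality for ratios of Schur polynomials.

\begin{theorem}\label{thm:convex}
Let $\kappa,\lambda$ be partitions with at most $d$ rows. The function
\[
  a\longmapsto\log\frac{s_\kappa(e^{a_1},\dots,e^{a_d})}{s_\lambda(e^{a_1},\dots,e^{a_d})}
\]
is convex on $\R^d$ if and only if $\kappa_1-\lambda_1\ge\kappa_2-\lambda_2\ge\dots\ge\kappa_d-\lambda_d$.
\end{theorem}

The condition says that, ignoring columns of height $d$, the diagram $\kappa$ is obtained by inserting columns into $\lambda$. For $\lambda=\emptyset$ the convexity is just the positivity of the coefficients of $s_\kappa$. In general the ratio is not a polynomial. Two other orders on partitions are known to govern this ratio on the positive orthant. If $\kappa\unrhd\lambda$, it is minimized at $(1,\dots,1)$~\cite{Sra16}. If $\kappa\supseteq\lambda$, it is increasing in each variable~\cite{KT21} (see also~\cite{LPP07}). Theorem~\ref{thm:convex} adds a third.

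\begin{corollary}\label{cor:distinguish}
If $\kappa-\lambda$ is decreasing, then for all full-rank states $\rho,\sigma$ on $\mathbb C^d$,
\[
  \mathrm D(\rho_\lambda\,\|\,\sigma_\lambda)\le \mathrm D(\rho_\kappa\,\|\,\sigma_\kappa).
\]
Here $\mathrm D$ may be the relative entropy, the infidelity, or a Petz or sandwiched R\'enyi divergence of any positive order. Conversely, if the inequality holds for infidelity and all full-rank $\rho,\sigma$, then $\kappa-\lambda$ is decreasing.
\end{corollary}

This has the form of a data processing inequality. However, already for $\kappa=(2)$ and $\lambda=(1)$ with $d\ge2$, no channel sends $\rho_\kappa$ to $\rho_\lambda$ for all $\rho$; see Remark~\ref{rem:nochannel}.

\subsection{Two results on non-intersecting paths}

All of the above comes from one idea. We view a ratio of Schur polynomials in terms of the initial velocity of a family of non-intersecting paths with both ends fixed. We then resample the paths locally, keeping track of the \emph{sums of the top $k$ paths}. For lattice paths this gives the following theorem. A \emph{chain} from $\lambda$ to $\Lambda$ is a sequence of diagrams that grows from $\lambda$ to $\Lambda$ one box at a time; equivalently, it is a standard Young tableau of shape $\Lambda/\lambda$.

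\begin{theorem}\label{thm:skew}
Fix $m\le N$. The uniformly random chains $\bs\gamma_{\lambda,\Lambda}$ from $\lambda$ to $\Lambda$, for all pairs $\lambda\subseteq\Lambda$ of sizes $m$ and $N$, can be coupled so that
\[
  \lambda\unlhd\mu\ \text{ and }\ \Lambda\unlhd M\quad\Longrightarrow\quad \bs\gamma^{(t)}_{\lambda,\Lambda}\unlhd\bs\gamma^{(t)}_{\mu,M}\ \text{ for all }0\le t\le N-m.
\]
\end{theorem}

For Brownian paths, the resampling step is convex as well as monotone. Let $W=\{x\in\R^d:x_1>\dots>x_d\}$. For $x,a\in W$ define
\[
  Z(x,a)=\det\bigl(e^{x_ia_j}\bigr)_{i,j=1}^d>0,\qquad G_k(x,a)=\sum_{i=1}^k\frac{\partial}{\partial x_i}\log Z(x,a).
\]
Up to Vandermonde factors, $Z$ is the Harish-Chandra--Itzykson--Zuber integral.

\begin{theorem}\label{thm:gauss}
For each $k\in[d]$, the function $G_k$ is jointly convex on $W\times W$. Moreover, $G_k(x,a)\le G_k(x,b)$ whenever $a\prec b$.
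\end{theorem}

These two theorems are proved in Sections~\ref{sec:skew} and~\ref{sec:gauss}, which use no quantum notions.

\subsection{Related work}

Bufetov and Gorin~\cite[Theorem~1.4]{BG15} proved that removing a box according to the branching rule preserves stochastic dominance. This amounts to Theorem~\ref{thm:skew} for two chains with $\lambda=\mu=\emptyset$. Their Proposition~2.1 compares the ratios $s_{\lambda+e_i}/s_\lambda$ for different diagrams at the point $(1,\dots,1)$. Both proofs use the Weyl product formula, which is unavailable for skew shapes and for general~$\alpha$.

Proving stochastic inequalities by running Markov chains together is a classical method. Felsner and Wernisch~\cite{FW97} gave a monotone chain on the linear extensions of a fixed two-dimensional poset, of which a skew diagram is an example. Corwin and Hammond~\cite{CH14} used local resampling to compare non-intersecting Brownian bridges in the coordinatewise order. What we add is the comparison of different boundaries in the order of partial sums, and the observation that in these coordinates the Gaussian dynamics also preserves convexity.

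\section{Preliminaries}\label{sec:prelims}

A vector is \emph{sorted} if it is decreasing, and $z^\downarrow$ is the sorted rearrangement of $z$. We write $z_{\le k}=z_1+\dots+z_k$, with $z_{\le0}=0$. For $z,z'\in\R^d$, the relation $z\prec z'$ means that $(z^\downarrow)_{\le k}\le(z'^\downarrow)_{\le k}$ for all $k$, with equality at $k=d$. For partitions we write $\unlhd$ instead, so $\lambda\unlhd\mu$ includes the condition $|\lambda|=|\mu|$. A function is \emph{Schur-convex} if it is increasing with respect to $\prec$. Every symmetric convex function is Schur-convex~\cite{MOA11}. Exponentials and logarithms of vectors are taken entrywise, and $\spec A$ is the sorted spectrum of $A$.

Let $\delta=(d-1,\dots,1,0)$. For a partition $\lambda$ with at most $d$ rows and $a\in W$, the determinantal definition of the Schur polynomial reads
\begin{equation}\label{eq:bialt}
  s_\lambda(e^a)=Z(\lambda+\delta,a)/Z(\delta,a).
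\end{equation}
We set $s_{\lambda+e_i}=0$ if $\lambda+e_i$ is not a partition. With $\ell=\lambda+\delta$, Weyl's formula is $s_\lambda(1^d)=\prod_{i<j}\frac{\ell_i-\ell_j}{j-i}$. The polynomial $s_\lambda$ has nonnegative coefficients, it contains the monomial with exponent $\lambda$, and all its exponents are majorized by $\lambda$. Hence for all $a\in\R^d$,
\begin{equation}\label{eq:tropical}
  \lambda\cdot a^\downarrow\le\log s_\lambda(e^a)\le\lambda\cdot a^\downarrow+\log s_\lambda(1^d).
\end{equation}

Write $\dim(\Lambda/\lambda)$ for the number of chains from $\lambda$ to $\Lambda$, and $\dim(\Lambda)=\dim(\Lambda/\emptyset)$. The distribution $\SW{n}{\alpha}$ gives $\lambda$ probability $\dim(\lambda)s_\lambda(\alpha)$. The growth process moves from $\lambda$ to $\lambda+e_i$ with probability $s_{\lambda+e_i}(\alpha)/s_\lambda(\alpha)$; see~\cite{OC03} or~\cite[Section~2]{OW16}.

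Okounkov and Olshanski~\cite[Theorem~8.1]{OO97} showed that for $|\lambda|=m\le N=|\Lambda|$,
\[
  \frac{\dim(\Lambda/\lambda)}{\dim(\Lambda)}=\frac{s^*_\lambda(\Lambda)}{N(N-1)\cdots(N-m+1)}.
\]
For diagrams with at most $d$ rows, the shifted Schur polynomial $s^*_\lambda$ is a polynomial in $\Lambda_1,\dots,\Lambda_d$ equal to $s_\lambda$ plus terms of lower degree. So if $\alpha$ is a sorted distribution with positive rational entries, and $N\to\infty$ along values for which $N\alpha$ is integral, then
\begin{equation}\label{eq:limit}
  \frac{\dim(N\alpha/(\lambda+e_i))}{\dim(N\alpha/\lambda)}\longrightarrow\frac{s_{\lambda+e_i}(\alpha)}{s_\lambda(\alpha)}.
\end{equation}

Finally, we will use Horn's inequality~\cite[Chapter~9.H]{MOA11}: for positive definite $A$ and $B$,
\begin{equation}\label{eq:horn}
  \log\spec(B^{1/2}AB^{1/2})\prec\log\spec A+\log\spec B.
\end{equation}

\section{The online coupling}

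In this section we deduce Theorems~\ref{thm:online} and~\ref{thm:step} from Theorem~\ref{thm:skew}.

\begin{proof}[Proof of Theorem~\ref{thm:step}]
By symmetry we may take $\alpha$ and $\beta$ sorted. The sorted pairs $\alpha\prec\beta$ form a rational polytope containing the pair of uniform distributions. Pairs with positive rational entries are therefore dense in it, and by continuity it suffices to treat those.

Take $N$ large with $N\alpha$ and $N\beta$ integral. Then $\lambda\subseteq N\alpha$, $\mu\subseteq N\beta$, and $N\alpha\unlhd N\beta$. Couple the uniform chains from $\lambda$ to $N\alpha$ and from $\mu$ to $N\beta$ by Theorem~\ref{thm:skew}. Suppose the first chain puts its first box in the top $k$ rows. After that step, the second chain has at least $\lambda_{\le k}+1=\mu_{\le k}+1$ boxes in those rows, so it has put its first box there too. Thus
\[
  \sum_{i=1}^k\frac{\dim(N\alpha/(\lambda+e_i))}{\dim(N\alpha/\lambda)}\le\sum_{i=1}^k\frac{\dim(N\beta/(\mu+e_i))}{\dim(N\beta/\mu)}.
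\]
Now let $N\to\infty$ and use~\eqref{eq:limit}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
The row $r$ chosen in~\eqref{eq:rule} has $F_{r-1}<u_t\le F_r$, where $F_0=0$. So the Schur polynomial of the new diagram is positive, and the rule remains well defined.

Suppose the current diagrams satisfy $\lambda\unlhd\mu$, and fix $k$. If $\lambda_{\le k}<\mu_{\le k}$, adding one box to each diagram cannot reverse this inequality. If $\lambda_{\le k}=\mu_{\le k}$ and $\lambda$ receives its box in the top $k$ rows, then $u_t\le F_k(\lambda,\alpha)\le F_k(\mu,\beta)$ by Theorem~\ref{thm:step}. So $\mu$ also receives its box in the top $k$ rows. The theorem follows by induction on~$t$.
\end{proof}

The coupling can be driven by an actual experiment on a state with known spectrum $\alpha$. On seeing a box added to row $r$ of $\lambda$, draw $\bs u_t$ uniformly from $(F_{r-1}(\lambda,\alpha),F_r(\lambda,\alpha)]$. Given the past, $\bs u_t$ is uniform on $(0,1]$. Feeding it to~\eqref{eq:rule} converts the measurement record, as it arrives, into a correctly distributed record for every other spectrum.

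\subsection{Keyl's measurement}

Given the outcome $\lambda$, Keyl's measurement returns a unitary $\bs U\sim\mathrm K_\lambda(\rho)$. Its density with respect to Haar measure is proportional to $\langle T_\lambda|\pi_\lambda(U^\dagger\rho U)|T_\lambda\rangle$, where $T_\lambda$ is the highest weight vector. The first $m$ columns of $\bs U$ span the estimated principal subspace of dimension~$m$.

\begin{corollary}\label{cor:keyl}
For every $\lambda$ and $m\in[d]$, the quantity $\E_{\bs U\sim\mathrm K_\lambda(\rho)}\sum_{i=1}^m(\bs U^\dagger\rho\bs U)_{ii}$ is a Schur-convex function of $\alpha=\spec\rho$ on the set where $s_\lambda(\alpha)>0$.
\end{corollary}

\begin{proof}
Let $\bar\lambda=(\lambda_1,\dots,\lambda_m)$. By~\cite[Lemma~4.4]{OW16}, the quantity equals
\[
  \sum_{i}\frac{s_{\bar\lambda+e_i}(1^m)}{s_{\bar\lambda}(1^m)}\cdot\frac{s_\lambda(1^d)}{s_{\lambda+e_i}(1^d)}\cdot\frac{s_{\lambda+e_i}(\alpha)}{s_\lambda(\alpha)},
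\]
summed over those $i\le m$ for which $\lambda+e_i$ is a partition. By Weyl's formula, the product of the first two factors is $w_i=\prod_{j>m}\frac{\ell_i-\ell_j}{\ell_i-\ell_j+1}$, where $\ell=\lambda+\delta$. Use this expression to define $w_i$ for all $i\le m$, and put $w_{m+1}=0$. Then $w_1\ge\dots\ge w_{m+1}$, and the quantity equals $\sum_{k=1}^m(w_k-w_{k+1})F_k(\lambda,\alpha)$. Apply Theorem~\ref{thm:step}.
\end{proof}

\subsection{What cannot be done online}

Call a coupling of two processes \emph{online} if each takes its next step according to its own transition law, conditioned on the past of both. The coupling in~\cite{OW16} is assembled from couplings of binary words that order the length $\LIS$ of the longest increasing subsequence on every substring. Neither the words nor the substring property can be kept online.

Recall that a chain has a \emph{descent} at $t$ if box $t+1$ lies in a lower row than box $t$. Under RSK this happens exactly when letters $t$ and $t+1$ form a substring with $\LIS$ equal to~$1$.

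\begin{proposition}\label{prop:nogo}
Let $\alpha,\beta$ be distributions on $\{1,2\}$ with positive entries and $\alpha^\downarrow\ne\beta^\downarrow$.
\begin{enumerate}
\item[(i)] No online coupling of the words $\bs w\sim\alpha^{\otimes2}$ and $\bs x\sim\beta^{\otimes2}$ has $\LIS(\bs w)\le\LIS(\bs x)$ almost surely.
\item[(ii)] No online coupling of the two growth processes up to time $3$ makes every descent of the $\beta$-process almost surely a descent of the $\alpha$-process.
\end{enumerate}
\end{proposition}

\begin{proof}
For~(i), the event $\bs x=21$ must force $\bs w=21$. If $\bs x_1=2$, then $\bs x_2=1$ has positive conditional probability, so we need $\bs w_1=2$. This gives $\beta_2\le\alpha_2$. Given $\bs x_1=\bs w_1=2$, the event $\bs x_2=1$ must force $\bs w_2=1$. This gives $\beta_1\le\alpha_1$, and so $\alpha=\beta$.

For~(ii), if the second box of the $\beta$-process is in row~$2$, there is a descent at~$1$, and the second box of the $\alpha$-process must be in row~$2$. If instead it is in row~$1$, a descent at~$2$ has positive conditional probability. As there are only two rows, the second box of the $\alpha$-process must then be in row~$1$. So the diagrams agree at time~$2$. Hence $\alpha_1\alpha_2=\beta_1\beta_2$, contradicting $\alpha^\downarrow\ne\beta^\downarrow$.
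\end{proof}

\section{Likelihood ratios}

In this section and the next, Theorem~\ref{thm:gauss} is used through the following lemma. Since $Z(x,a)=Z(a,x)$, the lemma can be applied with either the diagram or the spectrum as its variable.

\begin{lemma}\label{lem:ratio}
Let $x,x'\in W$, and suppose $v=x'-x$ is decreasing. Then $a\mapsto\log\frac{Z(x',a)}{Z(x,a)}$ is convex and Schur-convex on $W$.
\end{lemma}

\begin{proof}
Adding $c$ to every $x_i$ multiplies $Z(x,a)$ by $e^{ca_{\le d}}$, so $G_d(x,a)=a_{\le d}$. Integrating along the segment from $x$ to $x'$ and summing by parts gives
\[
  \log\frac{Z(x',a)}{Z(x,a)}=v_d\,a_{\le d}+\sum_{k=1}^{d-1}(v_k-v_{k+1})\int_0^1G_k(x+sv,a)\,ds.
\]
The first term is linear and depends only on $a_{\le d}$. The others have nonnegative coefficients, so Theorem~\ref{thm:gauss} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mlr}]
Put $a=\log\alpha$ and $b=\log\beta$. Condition~(a) says that $b-a$ is decreasing. Assume this, and suppose first that $a,b\in W$. By~\eqref{eq:bialt} and the symmetry of $Z$,
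\[
  \log L(\lambda)=\log\frac{Z(b,\lambda+\delta)}{Z(a,\lambda+\delta)}-\log\frac{Z(b,\delta)}{Z(a,\delta)}.
\]
Since $\lambda\unlhd\mu$ implies $\lambda+\delta\prec\mu+\delta$, Lemma~\ref{lem:ratio} gives both~(b) and log-convexity. If $a$ or $b$ has ties, apply this to $a+\eps\delta$ and $b+\eps\delta$ and let $\eps\downarrow0$.

Conversely, assume~(b) and fix $i<d$. For a positive integer $T$, let $\lambda=T(2\delta+(1,\dots,1))$ and $\mu=\lambda+T(e_i-e_{i+1})$. These are partitions with $\lambda\unlhd\mu$. By~\eqref{eq:tropical} and Weyl's formula,
\[
  0\le\log L(\mu)-\log L(\lambda)=T\bigl((b_i-a_i)-(b_{i+1}-a_{i+1})\bigr)+O(\log T).
\]
Letting $T\to\infty$ gives~(a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Let $\phi(\lambda)\in[0,1]$ be the rejection probability of the Neyman--Pearson test of size $\eps$ for $\SW{n}{\alpha}$ against $\SW{n}{\beta}$, with constant randomization at the threshold. It is an increasing function of $L$, so by Theorem~\ref{thm:mlr} it is increasing in dominance order. By Theorem~\ref{thm:online}, its expectation is Schur-convex in the spectrum. Its two worst-case errors are therefore attained at $\alpha$ and~$\beta$.

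Now let $0\le P\le I$ be the rejection operator of any competing test, and let $\Pi_\lambda$ be the isotypic projectors. If $\rho$ has spectrum $\alpha$, then by Schur--Weyl duality the Haar average of $(U\rho U^\dagger)^{\otimes n}$ is $\sum_\lambda\dim(\lambda)s_\lambda(\alpha)\,\Pi_\lambda/\tr\Pi_\lambda$. The same holds for $\beta$. So the errors of the classical test $\lambda\mapsto\tr(P\Pi_\lambda)/\tr\Pi_\lambda$ under $\SW{n}{\alpha}$ and $\SW{n}{\beta}$ are at most the worst-case errors of $P$. By the Neyman--Pearson lemma, its type~II error is at least that of~$\phi$.
\end{proof}

Theorem~\ref{thm:mlr} also shows that a higher outcome leaves each individual copy in a purer state.

\begin{corollary}
Let $\rho$ have full rank, and let $\omega_\lambda$ be the reduced state of one copy after weak Schur sampling of $\rho^{\otimes n}$ returns $\lambda$. If $\lambda\unlhd\mu$, then $\spec\omega_\lambda\prec\spec\omega_\mu$.
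\end{corollary}

\begin{proof}
Take $\rho=\diag(e^a)$ with $a$ sorted. The post-measurement state is invariant under permutations of the copies, and under $V^{\otimes n}$ for diagonal unitaries $V$. So $\omega_\lambda$ is diagonal, and its $j$th entry is the expected fraction of copies in level $j$, namely $\frac1n\frac{\partial}{\partial a_j}\log s_\lambda(e^a)$. These entries are sorted, because $\log s_\lambda(e^a)$ is symmetric and convex. Apply Theorem~\ref{thm:mlr} with $\alpha=e^a$ and $\log\beta=a+\eps(e_1+\dots+e_k)$, and differentiate at $\eps=0$. This shows that the first $k$ entries of $\omega_\lambda$ sum to at most the first $k$ entries of~$\omega_\mu$.
\end{proof}

\section{The post-measurement state}

Throughout this section we write $\nu=\kappa-\lambda$ and $f(a)=\log\bigl(s_\kappa(e^a)/s_\lambda(e^a)\bigr)$. The function $f$ is smooth and symmetric on $\R^d$.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
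Suppose $\nu$ is decreasing. On $W$ we have $f(a)=\log\frac{Z(\kappa+\delta,a)}{Z(\lambda+\delta,a)}$. By Lemma~\ref{lem:ratio} and continuity, $f$ is convex and Schur-convex on the set of sorted vectors. For arbitrary $a,b\in\R^d$ we have $a+b\prec a^\downarrow+b^\downarrow$, and hence
\[
  f\Bigl(\frac{a+b}2\Bigr)\le f\Bigl(\frac{a^\downarrow+b^\downarrow}2\Bigr)\le\frac{f(a)+f(b)}2.
\]
So $f$ is convex.

Conversely, suppose $f$ is convex. By~\eqref{eq:tropical}, $f(Ta)/T\to\nu\cdot a^\downarrow$ as $T\to\infty$, so this limit is convex in $a$. Take a sorted vector $a$ whose only tie is $a_i=a_{i+1}$. For small $\eps>0$, moving from $a$ to either of $a\pm\eps(e_i-e_{i+1})$ changes the limit by $\eps(\nu_i-\nu_{i+1})$. Convexity forces $\nu_i\ge\nu_{i+1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:distinguish}]
We treat the whole two-parameter family of~\cite{AD15}. For $\theta,z>0$ with $\theta\ne1$, let
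\[
  A=\bigl(\sigma^{\frac{1-\theta}{2z}}\rho^{\frac\theta z}\sigma^{\frac{1-\theta}{2z}}\bigr)^z,\qquad \mathrm D_{\theta,z}(\rho\,\|\,\sigma)=\frac{\log\tr A}{\theta-1}.
\]
The Petz divergences have $z=1$ and the sandwiched ones have $z=\theta$. The choice $\theta=z=\frac12$ gives $-2\log\|\sqrt\rho\sqrt\sigma\|_1$, an increasing function of the infidelity. The relative entropy is the limit $\theta\to1$ with $z=1$.

Let $a,b,c$ be the logarithms of the sorted spectra of $\rho,\sigma,A$. The representation $\pi_\lambda$ respects products, adjoints, and real powers of positive definite matrices, and its character is $s_\lambda$. Therefore
\[
  (\theta-1)\,\mathrm D_{\theta,z}(\rho_\lambda\,\|\,\sigma_\lambda)=\log s_\lambda(e^c)-\theta\log s_\lambda(e^a)-(1-\theta)\log s_\lambda(e^b),
\]
and so
\begin{equation}\label{eq:diff}
  \mathrm D_{\theta,z}(\rho_\kappa\,\|\,\sigma_\kappa)-\mathrm D_{\theta,z}(\rho_\lambda\,\|\,\sigma_\lambda)=\frac{f(c)-\theta f(a)-(1-\theta)f(b)}{\theta-1}.
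\end{equation}
By Theorem~\ref{thm:convex}, $f$ is convex, and being symmetric it is Schur-convex. If $\theta<1$, then~\eqref{eq:horn} gives $c\prec\theta a+(1-\theta)b$, so the numerator in~\eqref{eq:diff} is at most zero. If $\theta>1$, apply~\eqref{eq:horn} to
\[
  \rho^{\frac\theta z}=\sigma^{\frac{\theta-1}{2z}}A^{\frac1z}\sigma^{\frac{\theta-1}{2z}}
\]
to get $a\prec\frac1\theta c+(1-\frac1\theta)b$. Then $\theta f(a)\le f(c)+(\theta-1)f(b)$, so the numerator is at least zero. In both cases~\eqref{eq:diff} is nonnegative.

For the converse, take arbitrary $a,b\in\R^d$ and let $\rho\propto\diag(e^a)$ and $\sigma\propto\diag(e^b)$. Then
\[
  \|\sqrt{\rho_\lambda}\sqrt{\sigma_\lambda}\|_1=s_\lambda(e^{(a+b)/2})\big/\sqrt{s_\lambda(e^a)s_\lambda(e^b)}.
\]
So the inequality for infidelity says that $f$ is midpoint convex, and Theorem~\ref{thm:convex} applies.
\end{proof}

\begin{remark}\label{rem:nochannel}
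Let $d\ge2$, and suppose a linear map sends $\rho_{(2)}$ to $\rho_{(1)}=\rho$ for every full-rank state $\rho$. Take $\rho=\diag(\alpha)$ and look at the top-left entry of the output. We get $\alpha_1s_{(2)}(\alpha)=P(\alpha)s_{(1)}(\alpha)$ for some homogeneous quadratic polynomial $P$. By homogeneity this is a polynomial identity, and it fails at $(1,-1,0,\dots,0)$. So no such map exists.
\end{remark}

Exchanging the roles of $\kappa$ and $\lambda$ gives an inequality of Marcus--Lopes type in the original variables.

\begin{corollary}\label{cor:concave}
If $0\le\nu_1\le\dots\le\nu_d$ and $N=\nu_{\le d}>0$, then $(s_\kappa/s_\lambda)^{1/N}$ is concave on $(0,\infty)^d$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:convex}, $f/N$ is concave, so it is the infimum of its tangent planes $a\mapsto c+p\cdot a$. Homogeneity gives $p_{\le d}=1$. Putting $a=Te_j$ and letting $T\to\infty$, we get $p_j\ge\nu_1/N\ge0$ from~\eqref{eq:tropical}. Thus $(s_\kappa/s_\lambda)^{1/N}$ is an infimum of the functions $e^c\prod_j\alpha_j^{p_j}$. These are multiples of weighted geometric means, and so are concave.
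\end{proof}

Taking $\nu=e_d$ shows that $F_{d-1}(\lambda,\cdot)$ is convex for every $\lambda$. We do not know whether Schur-convexity in Theorem~\ref{thm:step} can be improved to convexity for all $k$.

\section{Majorization for skew tableaux}\label{sec:skew}

In this section we prove Theorem~\ref{thm:skew}. We begin with a rule for resampling one diagram of a chain.

\begin{definition}
Suppose the diagram $\gamma^+$ is obtained from the diagram $\gamma^-$ by adding boxes in rows $r\le s$. Define
\[
  \mathrm{hi}(\gamma^-,\gamma^+)=\gamma^-+e_r,\qquad \mathrm{lo}(\gamma^-,\gamma^+)=(\gamma^-+e_s)^\downarrow.
\]
\end{definition}

\begin{lemma}\label{lem:local}
The diagrams strictly between $\gamma^-$ and $\gamma^+$ are exactly $\mathrm{hi}(\gamma^-,\gamma^+)$ and $\mathrm{lo}(\gamma^-,\gamma^+)$, which may coincide. If $(\zeta^-,\zeta^+)$ is another such pair, with $\gamma^-\unlhd\zeta^-$ and $\gamma^+\unlhd\zeta^+$, then
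\[
  \mathrm{hi}(\gamma^-,\gamma^+)\unlhd\mathrm{hi}(\zeta^-,\zeta^+)\qquad\text{and}\qquad\mathrm{lo}(\gamma^-,\gamma^+)\unlhd\mathrm{lo}(\zeta^-,\zeta^+).
\]
\end{lemma}

\begin{proof}
The only candidates for an intermediate diagram are $\gamma^-+e_r$ and $z=\gamma^-+e_s$. The first is always a partition, since for $r>1$ we have $\gamma^-_{r-1}=\gamma^+_{r-1}\ge\gamma^+_r>\gamma^-_r$. If $z$ is not a partition, then $\gamma^-_{s-1}=\gamma^-_s$. As $\gamma^+$ is a partition, this forces $r=s-1$. In that case
\begin{equation}\label{eq:domino}
  z_{r+1}=z_r+1\qquad\text{and}\qquad z^\downarrow=z+e_r-e_{r+1}=\gamma^-+e_r.
\end{equation}
This proves the first assertion.

For the second, checking the cases $k<r$, $r\le k<s$, and $k\ge s$ shows that
\begin{equation}\label{eq:round}
  (\gamma^-+e_r)_{\le k}=\Bigl\lceil\frac{\gamma^-_{\le k}+\gamma^+_{\le k}}2\Bigr\rceil,\qquad z_{\le k}=\Bigl\lfloor\frac{\gamma^-_{\le k}+\gamma^+_{\le k}}2\Bigr\rfloor.
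\end{equation}
The first formula proves the claim for $\mathrm{hi}$. Let $\tau=\mathrm{lo}(\zeta^-,\zeta^+)$. Sorting does not decrease partial sums, so the second formula gives $z_{\le k}\le\tau_{\le k}$ for all $k$. If $z$ is a partition, we are done. Otherwise, by~\eqref{eq:domino}, sorting $z$ raises its $r$th partial sum by one and leaves the others unchanged. Since $\tau_r\ge\tau_{r+1}$,
\[
  2\tau_{\le r}\ge\tau_{\le r-1}+\tau_{\le r+1}\ge z_{\le r-1}+z_{\le r+1}=2z_{\le r}+1.
\]
These are integers, so $\tau_{\le r}\ge z_{\le r}+1$. Hence $z^\downarrow\unlhd\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:skew}]
We may assume $N-m\ge2$. For each pair $\lambda\subseteq\Lambda$, start from the chain that fills the rows of $\Lambda/\lambda$ from top to bottom. It satisfies
\[
  \gamma^{(t)}_{\le k}=\min(\lambda_{\le k}+t,\ \Lambda_{\le k}),
\]
so the starting chains are ordered as the theorem requires.

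Now repeat the following step. Choose a uniformly random $t\in\{1,\dots,N-m-1\}$ and toss a fair coin. In every chain, replace $\gamma^{(t)}$ by $\mathrm{hi}(\gamma^{(t-1)},\gamma^{(t+1)})$ on heads and by $\mathrm{lo}(\gamma^{(t-1)},\gamma^{(t+1)})$ on tails. By Lemma~\ref{lem:local}, every step preserves all the required order relations.

For a single pair $(\lambda,\Lambda)$, the step resamples $\gamma^{(t)}$ uniformly given the rest of the chain. Its transition matrix is therefore symmetric with positive diagonal. It is also irreducible. To see this, encode a chain by the sequence of rows in which its boxes are added. Heads sorts two adjacent entries of this sequence into increasing order, so the starting chain can be reached from any other; by symmetry, the reverse holds too.

Thus the law of each chain converges to the uniform distribution. The joint state space is finite, so the joint laws have a subsequential limit. Any such limit is the desired coupling.
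\end{proof}

\section{Convexity for non-intersecting bridges}\label{sec:gauss}

In this section we prove Theorem~\ref{thm:gauss}. For $x,a\in W$, let $(\bs B(t))_{0\le t\le1}$ be a standard Brownian bridge in $\R^d$ from $x$ to $a$. Let $\mathcal N$ be the event that it stays in $W$, which has positive probability. Define
\[
  M_k(t;x,a)=\E\bigl[\bs B(t)_{\le k}\mid\mathcal N\bigr].
\]

\begin{lemma}\label{lem:bridge}
For each dyadic $t\in(0,1)$ and each $k\in[d]$, the function $M_k(t;\cdot,\cdot)$ is jointly convex on $W\times W$. Moreover, $M_k(t;x,a)\le M_k(t;x,b)$ whenever $a\prec b$.
\end{lemma}

We first derive the theorem, and then prove the lemma in Section~\ref{sec:bridgeproof}.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $\varphi_t$ be the density of $N(0,tI)$ on $\R^d$, and let
\[
  q_t(x,y)=\sum_{w\in S_d}\mathrm{sgn}(w)\,\varphi_t(y-wx).
\]
By the Karlin--McGregor formula~\cite{KM59}, $q_t$ is the transition density of Brownian motion killed on leaving $W$. Conditioned on $\mathcal N$, the point $\bs B(t)$ therefore has density $q_t(x,y)q_{1-t}(y,a)/q_1(x,a)$ on $W$. So
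\[
  q_1(x,a)\,\E[\bs B(t)-x\mid\mathcal N]=\int_W(y-x)\,q_t(x,y)\,q_{1-t}(y,a)\,dy.
\]
Fix $x$ and $a$, and let $t\downarrow0$. The function $q_{1-t}(y,a)$ and its gradient in $y$ are bounded and continuous for $0\le t\le\frac12$ and $y\in\R^d$. The point $x$ has positive distance from the complement of $W$, and every other point $wx$ has positive distance from $W$. At a cost of $O(e^{-c/t})$ for some $c>0$, we may thus replace $q_t(x,y)$ by $\varphi_t(y-x)$ and integrate over all of $\R^d$. Gaussian integration by parts then gives
\[
  \int_{\R^d}(y-x)\varphi_t(y-x)\,q_{1-t}(y,a)\,dy=t\int_{\R^d}\varphi_t(y-x)\,\nabla_yq_{1-t}(y,a)\,dy=t\,\nabla_xq_1(x,a)+o(t).
\]
Since $q_1(x,a)=(2\pi)^{-d/2}e^{-(|x|^2+|a|^2)/2}Z(x,a)$, we conclude that
\[
  G_k(x,a)=x_{\le k}+\lim_{t\downarrow0}\frac{M_k(t;x,a)-x_{\le k}}t.
\]
Take the limit along dyadic $t$. The term $x_{\le k}$ is linear and does not involve $a$, so both assertions follow from Lemma~\ref{lem:bridge}.
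\end{proof}

\subsection{Proof of Lemma~\ref{lem:bridge}}\label{sec:bridgeproof}

The argument follows Section~\ref{sec:skew}. The random rounding in~\eqref{eq:round} is replaced by additive Gaussian noise, which does not depend on the paths. This is what allows convexity to be preserved.

Call a function of $(x,a)\in W\times W$ \emph{good} if it is convex, and increasing as a function of the $2d$ partial sums $x_{\le l}$ and $a_{\le l}$. Constants and the partial sums themselves are good. Goodness is preserved by nonnegative linear combinations, maxima, expectations, and finite pointwise limits. We show that $M_k(t;\cdot,\cdot)$ is good.

\medskip\noindent\emph{Step 1: a finite model.}
Fix an integer $J\ge2$ and a number $C>0$. Put $y^0=x$ and $y^J=a$. For $y=(y^1,\dots,y^{J-1})\in(\R^d)^{J-1}$, define
\[
  H(y)=\frac J2\sum_{j=0}^{J-1}|y^{j+1}-y^j|^2+\frac C2\sum_{j=1}^{J-1}\sum_{i=1}^{d-1}\bigl((y^j_{i+1}-y^j_i)_+\bigr)^2.
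\]
Let $P_{J,C}$ be the probability measure with density proportional to $e^{-H}$. It is the law of $(\bs B(j/J))_{j}$, reweighted by a penalty for leaving $W$. The function $H$ is strongly convex and has a Lipschitz gradient.

\medskip\noindent\emph{Step 2: resampling.}
Choose $\eta>0$ with $2\eta(J+C)\le1$. Start from $y^j=(1-\frac jJ)x+\frac jJa$, and repeatedly apply the update
\begin{equation}\label{eq:euler}
  y\longleftarrow y-\eta\nabla H(y)+\sqrt{2\eta}\,\bs\xi.
\end{equation}
Each step uses a fresh standard Gaussian vector $\bs\xi$, the same one for all $(x,a)$.

Write $S^j_k=y^j_{\le k}$. When we sum the update over $i\le k$, the penalty terms telescope, leaving only
\[
  \eta C\,(y^j_{k+1}-y^j_k)_+=\eta C\,(S^j_{k-1}+S^j_{k+1}-2S^j_k)_+.
\]
So for $0<j<J$ and $0<k<d$, the update reads
\begin{align*}
  S^j_k\longleftarrow{}&\max\Bigl\{(1-2\eta J)S^j_k,\ \ (1-2\eta J-2\eta C)S^j_k+\eta C\bigl(S^j_{k-1}+S^j_{k+1}\bigr)\Bigr\}\\
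  &+\eta J\bigl(S^{j-1}_k+S^{j+1}_k\bigr)+\sqrt{2\eta}\,\bs\xi^j_{\le k}.
\end{align*}
For $k=d$ the penalty terms cancel completely, and the maximum is replaced by its first entry.

All the coefficients of the $S$'s are nonnegative. The initial values are good, as are the boundary values $S^0_k=x_{\le k}$, $S^J_k=a_{\le k}$, and $S^j_0=0$. By induction, for every realization of the noise, each $S^j_k$ is good after any number of steps. So is its expectation.

\medskip\noindent\emph{Step 3: equilibrium.}
The iteration~\eqref{eq:euler} is the Euler scheme for the Langevin diffusion with drift $-\nabla H$, whose stationary distribution is $P_{J,C}$. Since $\nabla H$ is Lipschitz, the scheme converges to the diffusion in $L^2$ at each fixed time as $\eta\to0$~\cite[Theorem~10.2.2]{KP92}. Since $H$ is strongly convex, two solutions driven by the same noise approach each other exponentially fast. Taking one of them stationary shows that the mean of the diffusion converges to the mean of $P_{J,C}$. Passing to these two limits in turn, we find that $\E_{\bs y\sim P_{J,C}}\bs y^j_{\le k}$ is good.

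\medskip\noindent\emph{Step 4: removing the approximations.}
Let $\mathcal N_J$ be the event that $\bs B(j/J)$ is sorted for every $j$. As $C\to\infty$, the penalty weight decreases to the indicator of $\mathcal N_J$. By dominated convergence, $\E[\bs B(j/J)_{\le k}\mid\mathcal N_J]$ is good.

Now fix a dyadic $t$ and let $J\to\infty$ through powers of~$2$. By continuity of paths, $\mathcal N_J$ decreases to the event that $\bs B$ is sorted at all times. This event differs from $\mathcal N$ by a null set: each $\bs B_i-\bs B_{i+1}$ is a one-dimensional Brownian bridge with positive endpoints, and its minimum equals zero with probability zero. Another application of dominated convergence gives
\[
  \E[\bs B(t)_{\le k}\mid\mathcal N_J]\longrightarrow M_k(t;x,a).
\]
Hence $M_k(t;\cdot,\cdot)$ is good, which proves the lemma. \hfill$\square$

\end{document}
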